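# The Slow Drift of OFUL in Misspecified Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the linear bandit algorithm OFUL on a fixed finite set of arms whose mean rewards are within $\varepsilon$ of a linear function. We show that no positive $\varepsilon$ is small enough to be safe on all arm sets. Even in dimension two, OFUL can find the best arms, abandon them gradually, and end up playing an arm whose reward is almost zero. We also determine the speed of this drift. In dimension two, the worst-case regret per round at horizon $T$ is $(1+o(1))\min\{1,\frac12\varepsilon\log T\}$ as $\varepsilon\to0$, up to an additive $O(\varepsilon\log(1/\varepsilon))$. In every higher fixed dimension, the same formula holds within a factor of two. The lower bound steers the least-squares estimate along a nearly flat polygon. The upper bound compares that estimate with a constrained fit whose constraint is chosen from the future of the run.

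## 1 Introduction

OFUL (Abbasi-Yadkori, Pál and Szepesvári 2011) is the standard optimistic algorithm for stochastic linear bandits. Its $\tilde O(d\sqrt T)$ regret bound assumes that mean rewards are exactly linear in the features, which is seldom true.

Ghosh, Ray Chowdhury and Gopalan (2017) describe two regimes for OFUL under misspecification. Small deviations from linearity preserve its regret bound, by a result of Gopalan, Maillard and Zaki (2016). Large deviations can lock it onto a wrong arm. However, the meaning of "small" depends on the features and gaps of the instance, and in their lock-in example the loss per round is comparable to the deviation. This leaves two questions:

(a) If every arm deviates by at most $\varepsilon$, can OFUL lose much more than $\varepsilon$ per round?

(b) If so, how long does this take?

| Algorithm and setting | Worst-case regret per round |
|---|---|
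| Algorithms designed for misspecification | $O(\sqrt d\,\varepsilon)$ |
| OFUL, changing arm sets | constant |
| OFUL, fixed arms, $d=2$ (this paper) | $\min\{1,\frac12\varepsilon\log T\}$ |
| OFUL, fixed arms, $d\ge3$ (this paper) | between $\min\{1,\frac12\varepsilon\log T\}$ and $\min\{1,\varepsilon\log T\}$ |

*Table 1: Leading terms for fixed $d$, $\varepsilon\to0$ and $\log T\gg\log(1/\varepsilon)$. Logarithms are natural.*

**Overview of results.**

1. We construct planar instances, with fixed arms and fixed means, on which OFUL loses $\frac12\varepsilon\log T$ per round until almost no reward is left (Theorem 1).
2. We prove that the constant $\frac12$ is optimal over all planar instances, and that the constant is at most $1$ in every dimension (Theorem 2).

**Related work.** The closest work is that of Lattimore, Szepesvári and Weisz (2020). They show that unmodified OFUL can fail under small misspecification, but their example changes the arm set over time and so dictates the data that OFUL collects. For fixed arms they analyze phased elimination, whose bound contains a term $\varepsilon\sqrt d\,T\log T$ because each phase may lose a little reward. Our drift is a similar accumulation, and we show that for OFUL it really occurs. It can be avoided: Foster et al. (2020) obtain expected regret $O(d\sqrt T\log T+\varepsilon\sqrt d\,T)$ with a different algorithm that does not know $\varepsilon$.

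Liu, Yin and Wang (2023) and Banerjee and Gopalan (2023) give structural conditions on the deviation under which OFUL has sublinear regret. Guo and Xu (2025) show that its policy need not converge in misspecified contextual bandits. Esponda, Pouzo and Yamamoto (2021) study how action frequencies evolve under misspecified Bayesian learning. Steering a learner through its rewards is familiar from work on poisoning attacks (Garcelon et al. 2020). Here each perturbation is at most $\varepsilon$, and the final instance contains no adversary.

## 2 Setup & Preliminaries

An **$\varepsilon$-instance** has finitely many arms, with features $x_i\in\mathbb R^d$ and means $\mu_i$, such that for some $\theta$ with $\|\theta\|_2\le1$,
$$\|x_i\|_2\le2,\qquad 0\le x_i^\top\theta\le1,\qquad |\mu_i-x_i^\top\theta|\le\varepsilon .$$
In round $t$ the learner plays $A_t$ and observes $Y_t=\mu_{A_t}+\eta_t$, where $\eta_t$ is conditionally $R$-sub-Gaussian. The regret is $R(T)=\sum_{t\le T}(\max_i\mu_i-\mu_{A_t})$.

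Write $X_t=x_{A_t}$, $V_t=\lambda I+\sum_{s\le t}X_sX_s^\top$ and $\hat\theta_t=V_t^{-1}\sum_{s\le t}Y_sX_s$. In round $t+1$, OFUL plays an arm that maximizes the index
$$U_t(x)=x^\top\hat\theta_t+\beta_t\|x\|_{V_t^{-1}},\qquad \beta_t=\sqrt\lambda\,S+R\sqrt{\log\det(V_t/\lambda)+2\log(1/\delta)} .$$
The parameters $\lambda,R>0$, $S\ge1$ and $\delta\in(0,1)$ are arbitrary but fixed. Implicit constants may depend on them and on $d$. Throughout, $\varepsilon$ is sufficiently small and $L=\log(1/\varepsilon)$. The symbol $o(1)$ refers to $\varepsilon\to0$, uniformly in $T$ and in the instance.

Let $f_t=X_t^\top\theta$ and $e_t=\mu_{A_t}-f_t$. Both proofs follow the **noise-free fit**
$$\varphi_t=\theta+b_t,\qquad b_t=V_t^{-1}\sum_{s\le t}e_sX_s .$$
OFUL is nearly greedy with respect to $\varphi_t$ (Lemma 1).

## 3 Lower Bound for OFUL under Small Deviation

**Theorem 1.** *Let the noise be i.i.d. from any finitely supported $R$-sub-Gaussian law. For every $T$ there is an $\varepsilon$-instance in dimension two on which, with probability at least $1-\delta$, OFUL has*
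$$\frac{R(T)}T\ \ge\ (1-o(1))\min\Big\{1,\frac{\varepsilon\log T}2\Big\}-O(\varepsilon L).$$
*The index has a unique maximizer in each of the $T$ rounds.*

The full proof is in the appendix.

**Proof sketch.** The arms lie on a nearly straight convex chain, along which the true reward falls from $1$ to $0$. First let the deviation depend on the history. We keep the fit almost constant along the chain and alternate two moves.

- OFUL plays arms next to the average of its past positions, and they pay $\varepsilon$ too little. This lowers the fitted level.
- OFUL plays an arm that is worse by $\varepsilon$, and it pays $\varepsilon$ too much. This agrees with the fit and pulls the average position down the chain.

Each move progresses at rate $\varepsilon$ per unit of $\log t$, and switching takes negligible time. Each move gets half of the time, so the overall rate is $\varepsilon/2$.

To make the means fixed, we replace each arm by a tiny cluster. OFUL selects within a cluster according to the gradient of its index. For generic means, the direction of that gradient determines all the history that the steering rule needs.

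***Remark:*** The clusters are large, with up to one arm for each noise history. If the deviation may depend on the history, then $O(\varepsilon^{-2})$ arms suffice for $T\le e^{3/\varepsilon}$, and the noise may be any sub-Gaussian noise (Lemma 2).

## 4 Regret Analysis

**Theorem 2.** *Let $\alpha_2=\frac12$, and let $\alpha_d=1$ for $d\ge3$. On every $\varepsilon$-instance in dimension $d\ge2$, with probability at least $1-\delta$, OFUL satisfies*
$$\frac{R(T)}T\ \le\ (1+o(1))\min\{1,\alpha_d\,\varepsilon\log T\}+O(\varepsilon L)\qquad\text{for all }T\ge\varepsilon^{-6}.$$

**Proof sketch.** We project a weighted average of the past features radially onto the boundary of the arm set, and track the linear reward at that point. A nearly greedy learner can lower this level only as fast as the fitted deviation $b_t$ permits. A be-the-leader inequality bounds the cumulative effect of $b_t/2$ by $\frac12\varepsilon\log T$, which gives the constant $1$.

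The same inequality holds for projections of $b_t/2$ onto any decreasing family of sets. In the plane, we choose these sets using the smallest boundary slope that the run will meet later. The projection then accounts for the entire loss of level, which saves a factor of two.

**Implication.** Fix $\ell\in(0,1)$. Once initial exploration is over, the worst planar instance first costs OFUL $\ell$ per round at horizon
$$T=\exp\big((2\ell+o(1))/\varepsilon\big).$$
In particular, for $d\ge2$, OFUL has no guarantee $R(T)\le o(T)+h(\varepsilon)T$ with $h(\varepsilon)\to0$ that is uniform over fixed arm sets.

## 5 Conclusion and Future work

Small deviations can accumulate in OFUL until they consume the whole reward, and in the plane their worst-case rate is exactly $\varepsilon/2$ per unit of $\log T$. The construction needs horizons far beyond the reach of simulation, so we report no experiments.

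We have not determined the constant for $d\ge3$, which lies in $[\frac12,1]$. We also do not know whether fixed means can produce the drift under Gaussian noise, or with only polynomially many arms in $1/\varepsilon$.

## Auxiliary Facts

Put $w_t=\|X_t\|_{V_{t-1}^{-1}}$. The determinant and elliptical potential bounds (Abbasi-Yadkori et al. 2011, Lemmas 10 and 11) give
$$\beta_t^2=O(\log(t+2)),\qquad \sum_{s\le t}w_s^2=O(\log(t+2)).$$
We also use the elementary bound $\|\sum_{s\le t}a_sX_s\|_{V_t^{-1}}^2\le\sum_{s\le t}a_s^2$. In particular, $\|b_t\|_{V_t}\le\varepsilon\sqrt t$.

The next lemma uses the known fact that OFUL's radius has some slack (see Flynn et al. 2023). It allows the $e_t$ to depend on the history.

**Lemma 1.** *Let $g=\frac12\min\{\sqrt\lambda S,R\sqrt{2\log(1/\delta)}\}$. On an event $E$ of probability at least $1-\delta$, we have $\|\hat\theta_t-\varphi_t\|_{V_t}\le\beta_t-g$ for all $t\ge0$. On $E$, every convex combination $x$ of arms satisfies*
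$$x^\top\varphi_{t-1}+g\|x\|_{V_{t-1}^{-1}}\le X_t^\top\varphi_{t-1}+2\beta_{t-1}w_t. \tag{1}$$

*Proof.* Let $Z_t=\sum_{s\le t}\eta_sX_s$, so that $\hat\theta_t-\varphi_t=V_t^{-1}(Z_t-\lambda\theta)$. Average the supermartingales $\exp\big(R^{-2}[u^\top Z_t-\frac12\sum_{s\le t}(u^\top X_s)^2]\big)$ over $u\sim N(-\theta,R^2\lambda^{-1}I)$. The result is
$$\det(V_t/\lambda)^{-1/2}\exp\Big(\frac{\|Z_t-\lambda\theta\|^2_{V_t^{-1}}-\lambda\|\theta\|^2}{2R^2}\Big).$$
By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$. The first claim follows from $\sqrt{a^2+b^2}\le a+b-\frac12\min\{a,b\}$. Since $U_{t-1}$ is convex, $U_{t-1}(x)\le U_{t-1}(X_t)$, which gives (1). ∎

## Proof of Theorem 1

The claim is trivial for $T<\varepsilon^{-41}$. If $\varepsilon\log T>3$, we replace $\varepsilon$ by the smaller number $3/\log T$. So assume $\varepsilon^{-41}\le T\le e^{3/\varepsilon}$.

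**Construction.** Set
$$\Delta=\varepsilon^2,\quad \omega=\varepsilon^9,\quad r_0=\varepsilon^{3/2},\quad \varepsilon'=\varepsilon-\varepsilon^{5/4},\quad K=\lfloor\varepsilon'/\Delta\rfloor,\quad t_0=\lceil\varepsilon^{-40}\rceil .$$
Take $\theta=(1,0)$ and the **base arms**
$$x_{-1}=(1,\,1-\Delta),\qquad x_j=\big(1-j\Delta,\ 1-\omega(j\Delta)^2\big)\quad(0\le j\le\lfloor1/\Delta\rfloor-1).$$
Write $\ell_j=x_j^\top\theta$. Arms $-1$ and $0$ are tied at the top.

**Lemma 2 (Steering).** *There is a rule that assigns a nominal mean $y_t$ to each sequence $A_1,\dots,A_t$ of base arms, with the following properties.*

*(i) Always $|y_t-\ell_{A_t}|\le\varepsilon-\varepsilon^2$. If $A_1=\dots=A_{t-1}=0$, then $y_t=\ell_{A_t}$.*

*(ii) Suppose OFUL runs on the base arms and the mean reward in each round $t$ is within $1/T$ of $y_t$. Then on $E$, for $t_0\le t\le T$,*
$$1-\ell_{A_t}\ge\min\Big\{1-2\sqrt\varepsilon,\ \big(\tfrac12-o(1)\big)\varepsilon\log(t/t_0)\Big\}-O(\varepsilon).$$

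*Proof.* In this proof we compute the fit from the nominal means:
$$\varphi_t=V_t^{-1}B_t,\qquad B_t=\lambda\theta+\sum_{s\le t}y_sX_s .$$
This changes $\varphi_t$ by at most $T^{-1/2}$ in the $V_t$-norm, so (1) holds with $g/2$ in place of $g$.

The rule sets $y_t=\ell_{A_t}$ for $t\le t_0$. Afterwards it sets $y_t=X_t^\top\varphi_{t-1}+r_t$, with residuals $|r_t|\le\varepsilon$ specified below. If this prescription is undefined or contradicts (i), the rule uses $\ell_{A_t}$. We will see that this never happens on $E$. We write $u\wedge u'=\det(u,u')$.

**Step 1: Warm-up.** For $t\le t_0$ we have $\varphi_t=\theta$. For $i\in\{-1,0\}$, inequality (1) reads
$$1-\ell_{A_t}+\tfrac g2\|x_i\|_{V_{t-1}^{-1}}\le2\beta_{t-1}w_t .$$
Squaring and summing gives
$$\sum_{t\le t_0}(1-\ell_{A_t})^2=O(L^2),\qquad \|x_i\|^2_{V_{t_0}^{-1}}=O(L^2/t_0). \tag{2}$$
So the arms $j\ge1$ are played $O(L^2/\Delta^2)$ times in total. Let $n_i$ count the plays of arm $i$. By Cauchy–Schwarz,
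$$\Delta^2=(x_{-1}\wedge x_0)^2\le\|x_{-1}\|_{V_{t_0}^{-1}}^2\Big(2\lambda+\sum_{t\le t_0}(X_t\wedge x_0)^2\Big)\le O(L^2/t_0)\big(n_{-1}\Delta^2+O(L^2)\big).$$
Hence $n_{-1}=\Omega(t_0/L^2)$, and in the same way $n_0=\Omega(t_0/L^2)$.

Every unit vector is a combination of $x_{-1}$ and $x_0$ with coefficients $O(1/\Delta)$. Thus $\|V_t^{-1}\|=O(L^2\varepsilon^{36})$ for $t\ge t_0$. Since $\varphi_t-\varphi_{t-1}=r_tV_t^{-1}X_t$ and $\beta_T=O(\varepsilon^{-1/2})$, all later rounds satisfy
$$X_t^\top\varphi_{t-1}\ge\max_jx_j^\top\varphi_{t-1}-O(\varepsilon^{17}),\qquad\|\varphi_t-\varphi_{t-1}\|=O(\varepsilon^{36}). \tag{3}$$

**Step 2: Equations of motion.** Let $\chi(u)=u^{(1)}/u^{(2)}$ be the ratio of the coordinates of $u$. Then $\chi(x_j)=\ell_j+O(\omega)$ for $j\ge0$, and $\chi(x_{-1})=1/(1-\Delta)$. We track three quantities:

- the level $m_t=\frac1t\sum_{s\le t}y_s$;
- the position $\chi_t=\chi(B_t)$;
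- the polar angle $\psi_t$ of $\varphi_t$.

By Step 1, $\psi_{t_0}=0$ and $m_{t_0}=1-o(\Delta)$. Also, $\chi_{t_0}$ lies between $\chi(x_0)$ and $\chi(x_{-1})$, at distance $\Omega(\Delta/L^2)$ from both.

The following estimates hold as long as $0\le\psi_t\le\frac\pi2+3\omega$, $m_t\ge\sqrt\varepsilon$, and all nominal means lie in $[0,2]$. We also require that $\psi_t$ does not return below $\pi/2$ after reaching it. Steps 3 and 4 maintain these conditions by induction on $t$.

Let $M=x_0^\top\varphi_t$, which is of the same order as $\|\varphi_t\|$. Arms $-1$ and $0$ have fitted value $M(1+O(\Delta))$. Once $\psi_t\ge\pi/2$, so do all arms. Before then, the other arms are played only during the warm-up, as shown next. So the identity $\varphi_t^\top V_t\varphi_t=\varphi_t^\top B_t$ gives $M=m_t+O(\Delta)$. In particular, $\|\varphi_t\|$ is $O(1)$ and $\Omega(\sqrt\varepsilon)$.

If $\psi_t\le\pi/2$, each arm $j\ge1$ is fitted below arm $0$ by $\Omega(\sqrt\varepsilon\,\omega\Delta^2)=\Omega(\varepsilon^{13.5})$. By (3), the next arm is $-1$ or $0$.

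If $\psi_t\ge\pi/2$, define the **pointer** $\xi_t=-\varphi_t^{(1)}/(2\omega\Delta\varphi_t^{(2)})$. Up to a term independent of $j$, arm $j\ge0$ has fitted value $-\varphi_t^{(2)}\omega\Delta^2(j-\xi_t)^2$. Arm $-1$ lies $\varphi_t^{(2)}\Delta$ below arm $0$. The pointer will stay within the range of the arm indices, so (3) gives
$$|A_{t+1}-\xi_t|\le0.6,\qquad|\xi_{t+1}-\xi_t|=o(1). \tag{4}$$

In both cases $y_t=m_{t-1}+r_t+O(\Delta)$. Since $B_t^{(2)}=tm_t(1+O(\Delta))$, we obtain
$$m_t-m_{t-1}=\frac{r_t+O(\Delta)}t,\qquad \chi_t-\chi_{t-1}=(1+o(1))\frac{\chi(X_t)-\chi_{t-1}}t. \tag{5}$$
Finally, the identity $u\wedge V^{-1}x=(Vu\wedge x)/\det V$ gives
$$\varphi_{t-1}\wedge\varphi_t=\frac{r_t\,B_{t-1}^{(2)}X_t^{(2)}\big(\chi_{t-1}-\chi(X_t)\big)}{\det V_t}. \tag{6}$$

**Step 3: Turns.** The *duration* of a time interval $[t,t']$ means $\log(t'/t)$. A **turn** uses $r_t=\pm r_0$, with the sign in (6) chosen to move $\psi_t$ toward a target. It ends when the target is reached or passed.

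Right after the warm-up, turn to $\psi=\pi/2$. Only arms $-1$ and $0$ are played. Evaluating $V_t$ in the direction orthogonal to $x_0$ and using (2) shows that $\det V_t=O(t^2\Delta^2)$. While $\chi_t$ keeps half of its initial distance from both arms, (6) moves $\psi_t$ by $\Omega(r_0/(t\Delta L^2))$ per round. So the duration is $O(L^2\sqrt\varepsilon)$. By (5), $\chi_t$ moves by $O(\Delta L^2\sqrt\varepsilon)=o(\Delta/L^2)$, so the distance is indeed kept. At the end, $m_t=1+O(r_0)$ and $\xi_t=o(1)$.

Every later turn covers an angle of at most $3\omega$ and starts with $\chi_t$ at distance at least $2\varepsilon^3$ from every $\chi(x_j)$. While that distance exceeds $\varepsilon^3$, (6) and $\det V_t=O(t^2)$ move $\psi_t$ by $\Omega(\varepsilon^5/t)$ per round. Such a turn therefore has duration $O(\varepsilon^4)$, and it changes $m_t$ and $\chi_t$ by $O(\varepsilon^4)$.

**Step 4: Stages.** For $j=0,1,\dots$, stage $j$ consists of four moves.

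1. **Lower** (omitted for $j=0$): use $r_t=-\varepsilon'$ as long as the level exceeds $\ell_j$.
2. **Turn** the pointer to $j+K$.
3. **Wait:** use $r_t=0$ until the position is at most $\ell_j-\Delta/2$.
4. **Turn** the pointer back to $j+1$.

At the first $j$ with $\ell_j\le2\sqrt\varepsilon$, we instead use $r_t=0$ for all remaining rounds. OFUL then plays arm $j$ until round $T$.

We show by induction that each stage $j\ge1$ starts with $\xi_t=j+o(1)$ and $\chi_t=\ell_j+\Delta/2+o(\Delta)$, and that $m_t=\ell_j+O(r_0)$ throughout stage $j$.

While lowering, (6) shows that arm $j$ moves the pointer down and arm $j-1$ moves it up, as long as the position lies between them. By (4), the pointer stays in $[j-0.7,j+0.1]$ and only these two arms are played. By (5), the level falls by $(1+o(1))\varepsilon$ per unit of duration. The duration is thus $O(r_0/\varepsilon)=o(1)$. The position moves by $o(\Delta)$ and remains between the two arms.

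While waiting, the fit is constant and OFUL plays arm $j+K$. By (5), the position falls by $(1+o(1))\varepsilon$ per unit of duration. The duration is $(1+o(1))\Delta/\varepsilon$ for $j\ge1$, and $O(\Delta/\varepsilon)$ for $j=0$. The level changes by $O(\Delta^2/\varepsilon)=o(\Delta)$.

Both turns meet the distance condition of Step 3, so the next stage starts with the claimed pointer and position. Outside the lowering move, the level changes by $o(\Delta)$ per stage, while $\ell_j$ falls by $\Delta$. Lowering removes any excess over $\ell_j$, with overshoot $O(\varepsilon/t)$. This preserves $m_t=\ell_j+O(r_0)$ with a constant independent of $j$. It also shows that for $j\ge2$, lowering has duration at most $(1+o(1))\Delta/\varepsilon$.

It remains to check (i). While lowering, $y_t=\ell_j-\varepsilon'+O(r_0)$ and the arm is $j-1$ or $j$. At other times, $y_t=\ell_j+O(r_0)$ and the arm lies in $[j-1,j+K]$. In both cases,
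$$|y_t-\ell_{A_t}|\le\varepsilon'+O(r_0)\le\varepsilon-\varepsilon^2 .$$
The conditions of Step 2 hold as well.

The first $j$ stages are complete after total duration at most $O(1)+(2+o(1))j\Delta/\varepsilon$. From then on, every arm played has $1-\ell_{A_t}\ge(j-1)\Delta$. This proves (ii). ∎

**Lemma 3 (Fixing the means).** *Take a rule with property (i) and a finitely supported noise law. For all sufficiently small $\varrho>0$, there is a finite set of arms with fixed means, each a copy of a base arm at distance $\varrho$ from it, such that the following holds for every noise sequence. In each round $t\le T$, OFUL has a unique choice. This choice is a copy of the arm that OFUL would choose on the base arms given the same rewards, and its mean is within $1/T$ of $y_t$.*

*Proof.* A *node* is a noise sequence of length less than $T$. We process the nodes in order of length, running OFUL on the base arms. At each node OFUL selects an arm $a$. Let
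$$P=\nabla U(x_a)=\hat\theta+\beta V^{-1}x_a/\|x_a\|_{V^{-1}},$$
and give the node the **label** $k=(a,P/\|P\|)$. If the label is new, assign it a mean $\mu_k$ within $1/T$ of the node's nominal mean. The node then uses the mean $\mu_k$.

Let $\mathbb F$ be the countable field generated by the base features, $\lambda$, the noise values, and all possible values of $\beta$ and $\|x_a\|_{V^{-1}}$. Choose the $\mu_k$ algebraically independent over $\mathbb F$. At each node, the indices and $P$ are affine functions of the earlier $\mu_k$, with coefficients in $\mathbb F$. Any polynomial relation over $\mathbb F$ between them therefore holds identically.

Call a node *trivial* if only arm $0$ was played before it.

*Labels are well defined.* In round 1, OFUL chooses $x_0$, the unique longest arm. A later tie between $a\ne a'$ would force $(x_a-x_{a'})^\top V^{-1}x=0$ for every $x$ played so far. At a nontrivial node this is impossible, because those vectors span the plane. At a trivial node it is impossible, because $V^{-1}x_0$ is parallel to $x_0$ and the numbers $x_a^\top x_0$ are distinct.

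At a nontrivial node, the linear part of $P$ has rank two, so $P\ne0$. At a trivial node with $a\ne0$, $P$ has a nonzero component orthogonal to $x_0$. At a trivial node with $a=0$, we have $P=\frac12U(x_0)x_0$. There $U(x_0)\ge U(x_1)>cU(x_0)$ with $c=x_1^\top x_0/2<1$, so $U(x_0)>0$. All nodes of this last kind share one label.

*A label determines the nominal mean.* Two trivial nodes with the same label have the same nominal mean, by (i). Now suppose that a nontrivial node shares its label with a second node, whose quantities we mark with primes.

Then $P\wedge P'=0$ identically. The coordinates of $P$ are nonproportional polynomials of degree one, so $P'=cP$ for a constant $c\ne0$. Let $n_k$ count the earlier uses of label $k$, and let $x(k)$ be its base feature. Comparing coefficients of $\mu_k$ gives
$$n_k'\,V'^{-1}x(k)=c\,n_k\,V^{-1}x(k). \tag{7}$$
Multiply by $x(k)^\top$ and sum over $k$ to get $I-\lambda V'^{-1}=c(I-\lambda V^{-1})$. So $V$ and $V'$ commute, and $V'V^{-1}$ is symmetric. By (7), this matrix has two distinct base features as eigenvectors. They are neither parallel nor orthogonal, so $V'=c'V$ for a scalar $c'$. Hence
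$$(1-c)I=\lambda(1/c'-c)V^{-1}.$$
Since $V$ has a positive off-diagonal entry, this forces $c=c'=1$. Then (7) gives $n_k'=n_k$ for all $k$.

The two nodes thus have the same length and the same multiset of earlier labels. We claim that the order is also the same, by induction on length. If one of them has a nontrivial parent, that parent's label occurs in the other history, and the induction hypothesis makes the two label sequences equal. Otherwise, both histories repeat the common trivial label and end with one other label, so they are again equal. The sequences of base arms therefore agree, and so do the nominal means.

*The instance.* For each label $k=(a,u)$, create an arm with feature $x_a+\varrho u$ and mean $\mu_k$. Consider a node with label $(a,u)$, and assume inductively that OFUL has played the labelled arms so far. As $\varrho\to0$, its index $U^\varrho$ and the gradient of that index converge to those of the base run, uniformly near the base arms. So copies of $x_a$ beat copies of other base arms. For any other copy $(a,u')$,
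$$U^\varrho(x_a+\varrho u)-U^\varrho(x_a+\varrho u')=\varrho\|P\|(1-u^\top u')+o(\varrho)>0 .$$
There are finitely many nodes, so every sufficiently small $\varrho$ works for all of them. ∎

Apply Lemma 3 to the rule of Lemma 2. For small $\varrho$, the result is an $\varepsilon$-instance with parameter $(1-\varrho)\theta$. Its regret in round $t$ is nonnegative and at least $1-\ell_{A_t}-2\varepsilon$, where $A_t$ is the arm of the base run. Summing Lemma 2(ii) over $\varepsilon T\le t\le T$ proves Theorem 1. ∎

## Proof of Theorem 2

We work on $E$. The rest of the argument is deterministic. The next lemma is a form of the be-the-leader argument (Kalai and Vempala 2005). Since it holds path by path, its sets may depend on the entire run.

**Lemma 4.** *Let $\mathcal B_0\supseteq\mathcal B_1\supseteq\cdots$ be closed sets containing $0$. Let $b_t'$ be a point of $\mathcal B_t$ nearest to $b_t/2$ in the $V_t$-norm. Then*
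$$\sum_{s\le t}\big(X_s^\top b_s'-e_s/2\big)^2\le\varepsilon^2t/4 .$$

*Proof.* The point $b_t'$ maximizes $\sum_{s\le t}\big(e_sX_s^\top b-(X_s^\top b)^2\big)-\lambda\|b\|^2$ over $b\in\mathcal B_t$. Call the maximum $\Phi_t$, so that $\Phi_0=0$ and $\Phi_t\ge0$. Put $q_t=X_t^\top b_t'$. Since $b'_t\in\mathcal B_{t-1}$, we have $\Phi_t\le\Phi_{t-1}+e_tq_t-q_t^2$. Thus $\sum_{s\le t}(q_s^2-e_sq_s)\le0$, and completing the square proves the claim. ∎

Let $p_t=X_t^\top b_t$. With $\mathcal B_t=\mathbb R^d$, Lemma 4 gives $\sum_{s\le t}(p_s-e_s)^2\le\varepsilon^2t$, and hence $\sum_{s\le t}p_s^2\le4\varepsilon^2t$.

We also have $b_t-b_{t-1}=(e_t-p_t)V_{t-1}^{-1}X_t$. So (1) implies, for every convex combination $x$ of arms and for $t'\in\{t-1,t\}$,
$$x^\top\varphi_{t'}+g\|x\|_{V_{t-1}^{-1}}\le f_t+p_t+\iota_t,\qquad 0\le\iota_t=O\big((\beta_{t-1}+|e_t-p_t|)\,w_t\big). \tag{8}$$
By Cauchy–Schwarz, $\sum_{s\le t}\iota_s=O(\sqrt t\log(t+2))$.

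Write $u_t=|p_t|+\iota_t$, $\bar f_t=\frac1t\sum_{s\le t}f_s$ and $f^*=\max_ix_i^\top\theta$. Then $R(T)/T\le f^*-\bar f_T+2\varepsilon$.

**Step 1: The initial rounds.** For $t\le g^2/\varepsilon^2$ we have $\|b_{t-1}\|_{V_{t-1}}\le g$. Applying (8) to an arm that attains $f^*$ gives $f_t\ge f^*-u_t$. At the end of this period, $\bar f_t\ge f^*-O(\varepsilon L)$.

For later $t$, apply (8) to the average $x$ of $X_1,\dots,X_{t-1}$. Since $|x^\top b_{t-1}|\le\varepsilon$, this gives $\bar f_t\ge\bar f_{t-1}-(\varepsilon+u_t)/t$. Summation by parts up to $t_*=\lceil\varepsilon^{-6}\rceil$ yields
$$\bar f_{t_*}\ge f^*-O(\varepsilon L). \tag{9}$$
If $\bar f_{t_*}\le\varepsilon L$, the theorem follows from $\bar f_T\ge0$. Assume otherwise.

**Step 2: The level.** For $t\ge t_*$ put
$$\tau_t=\sum_{s\le t}f_s^2,\qquad c_t=\frac1{\tau_t}\sum_{s\le t}f_sX_s,\qquad a_t=\frac1{\tau_t}\sum_{s\le t}f_se_s .$$
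Then $\theta^\top c_t=1$ and $\tau_t\ge t\bar f_t^2$. Both $|a_t|$ and $|c_t^\top b_t|$ are at most $\varepsilon\sqrt{t/\tau_t}\le\varepsilon/\bar f_t$.

Let $\mathcal K$ be the convex hull of the arms and the origin. Its gauge $\mathcal G(x)=\inf\{r>0:x\in r\mathcal K\}$ is polyhedral, so we can fix a subgradient $\sigma(x)$ at each point where it is finite. Define the **level** $v_t=1/\mathcal G(c_t)$.

The point $v_tc_t$ is the farthest point of $\mathcal K$ on its ray, so it is a convex combination of arms. Subadditivity of $\mathcal G$ gives
$$v_t\ge\bar f_t,\qquad 1/v_t\le1/v_{t-1}+1/\tau_t .$$

Let $h=\varepsilon\sqrt L$ and $\kappa=L^{-1/2}$. Call $v$ *admissible* if $\varepsilon L\le v\le\bar f_{t_*}-h$. Let $t(v)\le\infty$ be the first $t\ge t_*$ with $v_t<v$. For admissible $v$, we claim that
$$\bar f_t\ge v-5\varepsilon\qquad(t_*\le t\le t(v)). \tag{10}$$
Suppose this holds at all times $s\in[t_*,t)$. Applying (8) to $v_sc_s$ gives $f_{s+1}\ge v-2\varepsilon-u_{s+1}$ for these $s$. Now average, using $\bar f_{t_*}\ge v$ and $\sum_{s\le t}u_s\le3\varepsilon t$. This proves (10) by induction.

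**Step 3: Crossing one band.** We will prove that for every admissible $v$ with $t(v)<\infty$,
$$h\le(\alpha_d+o(1))\,\varepsilon\log\frac{\tau_{t(v)}}{\tau_{t(v+h)}}. \tag{11}$$

Let $t_2=t(v)$, and let $t_1\ge t_*$ be the last earlier time with $v_{t_1}\ge v+h$. Sums below run over $t_1<t\le t_2$. Put $\Lambda=1+\log(\tau_{t_2}/\tau_{t_1})$. In this window,
$$\tau_t\ge\varepsilon^{-4},\qquad v_t=v(1+O(\kappa)),\qquad |c_t^\top b_t|\le2\varepsilon/v=O(\kappa).$$
Define $\rho_t=f_t/\tau_{t-1}\ge0$ and $z_t=X_t-f_tc_t$. Then $\theta^\top z_t=0$, and
$$c_t-c_{t-1}=\rho_tz_t,\qquad a_t-a_{t-1}=\rho_t(e_t-f_ta_t).$$

We will use the following summation rule. If $\xi_t\ge0$ and the partial sums of $f_t\xi_t$ are at most $C\tau_t$, then summation by parts gives $\sum\rho_t\xi_t\le(1+o(1))C\Lambda$. By Cauchy–Schwarz and (10), it follows that
$$\sum_{s\le t}\xi_s^2\le C^2t\ \text{ for all }t\le t_2\quad\Longrightarrow\quad\sum\rho_t\xi_t\le(1+o(1))\,C\Lambda/v . \tag{12}$$
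The rule also gives $\sum\rho_tf_t=O(\Lambda)$. Since $t\ge\varepsilon^{-6}$, it gives $\sum\rho_t\iota_t=O(\kappa\varepsilon\Lambda/v)$.

*The effect of greedy play.* Apply (8) with $x=v_tc_t$ and $t'=t$ to get
$$(v_t-f_t)(1+c_t^\top b_t)\le b_t^\top z_t+\iota_t .$$
The subgradient $\sigma_t=\sigma(c_t)$ satisfies $\sigma_t^\top c_t=1/v_t$ and $\sigma_t^\top X_t\le1$. Hence $\sigma_t^\top z_t\le1-f_t/v_t$, and
$$v\,\sigma_t^\top z_t\le b_t^\top z_t+\nu_t,\qquad 0\le\nu_t=O(\kappa|b_t^\top z_t|+\iota_t). \tag{13}$$
Since $b_t^\top z_t=p_t-f_tc_t^\top b_t$, the preceding sums show that $\sum\rho_t\nu_t=O(\kappa\varepsilon\Lambda/v)$.

*The effect of a projected fit.* Suppose the sets in Lemma 4 are invariant under adding multiples of $\theta$. Optimality of $b_t'$ in the direction $\theta$ gives $\theta^\top V_tb_t'=\tau_ta_t/2$. Moreover, $\|b_t'\|_{V_t}\le\|b_t\|_{V_t}\le\varepsilon\sqrt t$, because $0\in\mathcal B_t$. Therefore
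$$c_t^\top b_t'=a_t/2-\lambda\theta^\top b_t'/\tau_t=a_t/2+o(\varepsilon/v),$$
and so
$$b_t'^\top z_t=(X_t^\top b_t'-e_t/2)+\tfrac12(e_t-f_ta_t)+f_t\cdot o(\varepsilon/v).$$
Multiply by $\rho_t$ and sum. The first term is bounded by Lemma 4 and (12), and the second telescopes. This gives
$$\sum\rho_t\,b_t'^\top z_t\le\big(\tfrac12+o(1)\big)\varepsilon\Lambda/v+O(\varepsilon/v). \tag{14}$$

*Any dimension.* By the choice of $t_1$ and $t_2$,
$$v\big(\mathcal G(c_{t_2})-\mathcal G(c_{t_1})\big)\ge h/(v+h)=(1-o(1))\,h/v. \tag{15}$$
By convexity, the left side is at most $\sum\rho_tv\sigma_t^\top z_t$. Take $\mathcal B_t=\mathbb R^d$, so that $b_t=2b_t'$. Then (13) and (14) give $h\le(1+o(1))\varepsilon\Lambda+O(\varepsilon)$. Since $\varepsilon=o(h)$ and $t_1\ge t(v+h)-1$, this proves (11) with constant $1$.

**Step 4: The plane.** Let $n$ be a unit vector orthogonal to $\theta$. Write $c_t=\theta/\|\theta\|^2+k_tn$ and $z_t=\zeta_tn$, so that $k_t-k_{t-1}=\rho_t\zeta_t$. Orient $n$ so that $k_{t_2}>k_{t_1}$.

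The convex function $G(k)=v\,\mathcal G(\theta/\|\theta\|^2+kn)$ has the nondecreasing subgradient $D(k)=v\,n^\top\sigma(\theta/\|\theta\|^2+kn)$. With $D_t=D(k_t)$ and $\gamma_t=n^\top b_t$, inequality (13) becomes
$$(D_t-\gamma_t)\zeta_t\le\nu_t. \tag{16}$$

Set $\Gamma_t=0$ for $t\le t_1$. Inside the window, set
$$\Gamma_t=(1-\sqrt\kappa)\max\Big\{0,\ \min_{t\le s\le t_2}D_s\Big\}.$$
This sequence is nondecreasing. So (14) applies to the sets
$$\mathcal B_t=\{b:\ n^\top b=0\ \text{ or }\ n^\top b\ge\Gamma_t\}.$$
After minimizing along $\theta$, the $V_t$-distance from $b$ to $b_t/2$ is proportional to $|n^\top b-\gamma_t/2|$. We may therefore take $n^\top b_t'=\pi_t(\gamma_t)$, where
$$\pi_t(y)=\begin{cases}0,&y\le\Gamma_t,\\ \max\{\Gamma_t,\,y/2\},&y>\Gamma_t.\end{cases}$$

The function $\pi_t$ is nondecreasing and has slope at most $\frac12$, apart from one jump of size $\Gamma_t$. That jump lies at distance at least $\sqrt\kappa\,\Gamma_t$ from $D_t$. Hence $\pi_t(D_t)-\pi_t(\gamma_t)$ equals $D_t-\gamma_t$ times a factor in $[0,2/\sqrt\kappa]$. By (16) and (14),
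$$\sum\pi_t(D_t)(k_t-k_{t-1})\le\sum\rho_tb_t'^\top z_t+\frac2{\sqrt\kappa}\sum\rho_t\nu_t\le\big(\tfrac12+o(1)\big)\frac{\varepsilon\Lambda}v+O\Big(\frac\varepsilon v\Big). \tag{17}$$

It remains to bound the left side from below. Note that $\pi_t(D_t)=\max\{\Gamma_t,D_t/2\}$. Fix $y>0$. Let $t_y$ be the last time in the window with $(1-\sqrt\kappa)D_t\le y$, or $t_1$ if there is none. The times with $\pi_t(D_t)>y$ consist of the interval $(t_y,t_2]$ and the maximal runs in $(t_1,t_y]$ on which $D_t>2y$.

Over each such run, the total increment of $k_t$ is nonnegative. Indeed, the run ends at a point where $D>2y$. If it starts from a point where $D\le2y$, the claim follows from monotonicity of $D$. Otherwise it starts from $k_{t_1}$. Throughout the window $G(k_t)>G(k_{t_1})$, so $D_t(k_t-k_{t_1})>0$, and the claim follows again.

Over the interval $(t_y,t_2]$, the increment $k_{t_2}-k_{t_y}$ is at least the length of
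$$\{k\in[k_{t_1},k_{t_2}]:(1-\sqrt\kappa)D(k)>y\}.$$
Integrating over $y>0$ gives
$$\sum\pi_t(D_t)(k_t-k_{t-1})\ge(1-\sqrt\kappa)\int_{k_{t_1}}^{k_{t_2}}\max\{D(k),0\}\,dk\ge(1-\sqrt\kappa)\big(G(k_{t_2})-G(k_{t_1})\big).$$
Together with (15) and (17), this proves (11) with $\alpha_2=\frac12$.

**Step 5: Adding the bands.** Consider the values $\bar f_{t_*}-h,\ \bar f_{t_*}-2h,\dots$. Let $j$ be the number of these values $v$ that are admissible and have $t(v)\le T$. Summing (11) and using $1\le\tau_{t_*}\le\tau_T\le T$ gives
$$jh\le(\alpha_d+o(1))\,\varepsilon\log T .$$
Let $v=\bar f_{t_*}-(j+1)h$. If $v$ is admissible, then $t(v)>T$, and (10) gives $\bar f_T\ge v-5\varepsilon$. Otherwise, $\bar f_T\ge0>v-\varepsilon L$. In either case, (9) yields
$$f^*-\bar f_T\le(\alpha_d+o(1))\,\varepsilon\log T+O(\varepsilon L).$$
Since also $f^*-\bar f_T\le1$, Theorem 2 follows. ∎
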